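# Thompson Sampling with Parameter h and Many Arms: How Large Can h Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Thompson Sampling with parameter $h$ plays each arm with probability proportional to the $h$-th power of the posterior probability that it is best. Ha proved logarithmic regret for two arms when $h$ lies between $1/2$ and a ceiling that depends on the means. We determine what it costs to remove the ceiling. The answer depends on the number $n$ of arms, and more arms can help, even arms that never pay. Let the two best Bernoulli means be $\mu_1>\mu_2$, let $\gamma=\ln(1-\mu_1)/\ln(1-\mu_2)$, and let $n=T^\kappa$. If $\kappa>1/(1+\gamma)$, every $h\in[1/2,\infty]$ has regret $\Theta(n\ln T)$. Below this threshold the worst $h$ has regret $T^{1-\gamma\kappa+o(1)}$. Without a gap assumption, the worst long-run regret per round over all such $h$ and all instances is $\Theta(1/\ln^2 n)$.

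## 1. Introduction

In a stochastic multi-armed bandit, a player repeatedly picks one of $n$ arms and receives a reward from that arm's unknown distribution. The regret is the expected reward lost by not always playing the best arm.

Thompson Sampling (TS) plays each arm with the posterior probability that it is best (Thompson, 1933). Agrawal and Goyal (2012) proved that its regret is logarithmic. For Bernoulli rewards it attains the lower bound of Lai and Robbins (Kaufmann, Korda and Munos, 2012; Agrawal and Goyal, 2013).

Raising these probabilities to a power $h$ is a common adjustment in clinical trials (Cook, 2006; Thall and Wathen, 2007). Ha (2017) showed that with two arms the regret stays logarithmic for $1/2\le h\le h_{\max}(\mu_1,\mu_2)$. Some ceiling is needed there, because for $h=\infty$ a few early failures can exclude the best arm forever. Banihashem et al. (2023) study such failures for a broad class of myopic rules.

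This paper asks how far Ha's robustness result extends when there are many arms. We find the number of arms at which the ceiling disappears. We also construct an example which limits the robustness that holds uniformly over instances, and prove that it is worst possible up to a constant factor.

Three earlier lines of work are close to ours.

- Wang, Zhou and Jegelka (2016) observed, for Gaussian processes, that an approximation to the rule "play the most probable best arm" is an upper confidence bound rule. Their regret bound assumes that an estimate of the optimal value never falls below the truth. Much of our work lies in quantifying how the analogous property fails for the exact rule.
- Bayati et al. (2020) and Overman and Bayati (2026) show that greedy and softmax rules do well when many arms are nearly optimal. Our mechanism is different: the additional arms may all have mean zero.
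- Fan and Glynn (2021) identified the ratio $\gamma$ as a regret tail exponent for Bernoulli bandits with a fixed number of arms. The same event, an initial string of failures of the best arm, produces it here.

### 1.1 Notation and assumptions

Rewards are Bernoulli with means $\mu_1\ge\mu_2\ge\dots\ge\mu_n$, and the algorithm uses independent uniform priors. We regard each arm's reward sequence as drawn in advance. Time $t$ is the moment after $t$ plays. Throughout, $L=\ln n$ and $n$ is sufficiently large.

At a given time we use the following notation.

- $j_i$ and $s_i$ are the numbers of plays and successes of arm $i$, and $N_i=j_i+1$.
- $\theta_i$ is a draw from the posterior $\mathrm{Beta}(s_i+1,j_i-s_i+1)$.
- $q_i(\theta)=\Pr(\theta_i>\theta)=\Pr(\mathrm{Bin}(N_i,\theta)\le s_i)$, and $F_i=1-q_i$.
- $G_B=\prod_{i\in B}F_i$. The product over all arms is $G$, and over all arms but $i$ it is $G_{-i}$.
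- $p_i=\Pr(\theta_i=\max_k\theta_k)$, and $P=\max_i p_i\ge 1/n$.

Splitting according to the value of the largest draw gives, for $\theta\le\theta'$,

$$q_i(\theta)G(\theta)\le q_i(\theta)G_{-i}(\theta)\le p_i\le G(\theta)+q_i(\theta),\tag{1}$$

$$p_i\le G(\theta)+q_i(\theta)G_{-i}(\theta')+E\big(G_{-i}(\theta_i);\,\theta_i>\theta'\big),\tag{2}$$

$$G_B(\theta)\le G(\theta)+(n-|B|)P.\tag{3}$$

### 1.2 Thompson Sampling with parameter h

The algorithm plays arm $i$ with probability
$$\pi_i=p_i^h\Big/\sum_k p_k^h .$$
For $h=\infty$ it plays an arm with $p_i=P$, breaking ties uniformly. For all $h\in[1/2,\infty]$,
$$\pi_i\le (p_i/P)^h\le (np_i)^{1/2}.\tag{4}$$

We write $R_T(h)$ for the expected regret after $T$ rounds. Since $R_T(h)\to R_T(\infty)$ as $h\to\infty$, the suprema below are unchanged if $h=\infty$ is excluded.

### 1.3 Main results

**Theorem 1.** Fix $0<\mu_2<\mu_1<1$ and $0<\kappa<1$, and put $\gamma=\frac{\ln(1-\mu_1)}{\ln(1-\mu_2)}$. Let $n=\lceil T^\kappa\rceil$. The following hold as $T\to\infty$, uniformly in $\mu_3,\dots,\mu_n\in[0,\mu_2]$.

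(a) If $\kappa>\frac1{1+\gamma}$, then $R_T(h)=\Theta(n\ln T)$, uniformly in $h\in[1/2,\infty]$.

(b) If $\kappa\le\frac1{1+\gamma}$, then $\sup_{h\ge1/2}R_T(h)=T^{1-\gamma\kappa+o(1)}$. Moreover, for each $\varepsilon>0$ there is a constant $h_0$ such that $R_T(h)\ge T^{1-\gamma\kappa-\varepsilon}$ for all $h\ge h_0$ and all large $T$.

**Theorem 2.** There are absolute constants $c,C>0$ such that, for all large $n$,
$$\frac{c}{\ln^2 n}\le\limsup_{T\to\infty}\ \sup_{h\ge 1/2}\ \sup_{\mu_1,\dots,\mu_n}\frac{R_T(h)}{T}\le\frac{C}{\ln^2 n}.$$
The lower bound is attained by $h=\infty$ on the instance $(\tfrac12+w,\tfrac12,0,\dots,0)$, where $w=\lceil \ln^4 n\rceil^{-1/2}$.

**Remark 1.** Since $\gamma>1$, having $\sqrt T$ arms removes the ceiling for every fixed pair $\mu_1>\mu_2$ in $(0,1)$. With only two arms, $R_T(\infty)$ is linear in $T$. Appending arms of mean zero reduces it to $T^{1/(1+\gamma)+o(1)}$. The reason is that a mediocre arm cannot take over until the upper tails of all its rivals are small, and reducing those tails also explores the best arm.

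**Remark 2.** For a fixed gap, the best arm is lost with probability at most $n^{-\gamma+o(1)}$. This suggests a worst-case loss of about $1/n$ per round. Theorem 2 shows that the true loss is much larger, although it still tends to zero.

## 2. Proof

The auxiliary lemmas are stated and proved at the end of the paper.

### 2.1 Proof of Theorem 1

Fix $\mu_2<y<y_0<\mu_1$, and define $k>1$ by $1-y_0=(1-y)^k$. Take $0<\varepsilon<1/4$ with $(1-\varepsilon)k\ge1+\varepsilon$. Let $M=\lceil C\ln T\rceil$ for a large constant $C$. By Hoeffding's inequality and (4), the following event $\mathcal C$ has probability $1-O(1/T)$:

- after any number $j\ge M$ of its own plays, arm 1 has $F_1(y)\le T^{-8}$, and each other arm has $q_i(y)\le T^{-8}$;
- no arm with $p_i\le2T^{-8}$ is played in the $T$ rounds.

By (1), on $\mathcal C$,
$$\text{no suboptimal arm with at least $M$ plays is played while } G(y)\le T^{-8}.\tag{5}$$

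Phase 1 lasts until arm 1 has $M$ plays, and Phase 2 is the remaining time. On $\mathcal C$, we have $G(y)\le F_1(y)\le T^{-8}$ throughout Phase 2, so (5) applies. It remains to control Phase 1.

#### Different cases of h

**1. The case $1\le h\le\infty$.** Call an arm *light* if $q_b(y)\le n^{-1+\varepsilon}$. Call a round of Phase 1 *regular* if it is among the first $nM$ rounds, $G(y)\le T^{-8}$, and $q_1(y_0)\ge n^{-1+2\varepsilon}$.

Let $b$ be light in a regular round. Lemma 2(b) gives $q_b(y_0)\le n^{-1-\varepsilon}$. By (1), $G_{-b}(y_0)\le2G(y_0)\le2n^{1-2\varepsilon}p_1$. Hence (2) gives
$$p_b\le T^{-8}+2n^{-\varepsilon}p_1+n^{-1-\varepsilon}\le4n^{-\varepsilon}\max(1/n,p_1).$$
Since $\sum_i p_i^h\ge n^{1-h}$, it follows that $\pi_b\le4n^{-\varepsilon}(1/n+\pi_1)$. For $h=\infty$ we have $\pi_b=0$.

Sum over arms and rounds. From any history, the expected number of future plays of light arms in regular rounds is at most $8n^{1-\varepsilon}M$. By Markov's inequality, each further block of $\lceil16n^{1-\varepsilon}M\rceil$ such plays is completed with conditional probability at most $1/2$. So with probability $1-O(1/T)$ there are fewer than $n/2$ such plays.

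Assume this event, the event $\mathcal C$, and that $q_1(y_0)\ge n^{-1+2\varepsilon}$ after every number of plays. We show by induction that every Phase 1 round among the first $nM$ is regular. If all earlier rounds were regular, at least $n/2$ arms have never been played while light. By Lemma 2(a), each of them has $q_i(y)\ge(1-y)n^{-1+\varepsilon}$. Thus
$$G(y)\le\exp\big(-(1-y)n^\varepsilon/2\big)\le T^{-8},$$
which completes the induction.

By (5), Phase 1 ends within $nM$ rounds, and no suboptimal arm ever gets more than $M$ plays.

**2. The case $1/2\le h<1$.** Here we follow the comparison argument of Agrawal and Goyal (2013). If $q_i(y)\le T^{-8}$, then (1) gives $p_i\le p_1/q_1(y)+T^{-8}$. As $\sum_k p_k^h\ge1$,
$$\pi_i\le\pi_1/q_1(y)+T^{-4}.$$
Let $Q$ be the infimum of $q_1(y)$ over all numbers of plays. Lemma 5(b) gives $E(1/Q)<\infty$. The expected number of plays of such arms in Phase 1 is therefore at most $nM\,E(1/Q)+1=O(n\ln T)$.

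#### Final regret bound

Bound the probability that $q_1(y_0)$ ever falls below $n^{-1+2\varepsilon}$ by Lemma 5(b). Take $y_0$ close to $\mu_2$ and $\varepsilon$ small. For every fixed $\delta>0$ we obtain
$$\sup_{h\ge1/2}R_T(h)\le O(n\ln T)+Tn^{-\gamma+\delta}.$$
This proves both upper bounds.

#### Lower bounds

For (a), now put $y=(1+\mu_1)/2$, and choose $c>0$ with $(1-y)^{1+3cL}\ge n^{-1/2}$. Suppose the suboptimal arms get at most $cnL$ plays in total. Then at least $n/2$ arms have $q_i(y)\ge n^{-1/2}$ throughout, so $G(y)\le T^{-8}$ throughout. Outside an event of probability $O(1/T)$, Hoeffding's inequality, (1) and (4) then limit arm 1 to $O(\ln T)$ plays. The total number of plays would be less than $T$, which is impossible. Hence $R_T(h)=\Omega(n\ln T)$.

For (b), fix $0<y<\mu_2$ and $\varepsilon>0$, and put
$$\ell=\lceil\varepsilon L\rceil,\qquad j=\left\lceil\frac{(1+\varepsilon)L}{-\ln(1-y)}\right\rceil .$$
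Consider the event that the first $j$ rewards of arm 1 are 0, the first $\ell$ rewards of arm 2 are 1, and $F_2(y)\le n^{-\varepsilon'}$ whenever arm 2 has at least $\ell$ plays. For a small constant $\varepsilon'\in(0,\varepsilon)$, the last condition has probability at least $1/2$ by Hoeffding's inequality, and initial successes only make it more likely. So the event has probability at least $\frac12(1-\mu_1)^j\mu_2^\ell$.

Condition on such rewards. While arm 1 is unplayed and arm 2 has fewer than $\ell$ plays, $\theta_2$ stochastically dominates $\theta_1$, so $\pi_2\ge\pi_1$. With probability at least $2^{-\ell}$, arm 1 is therefore not played before arm 2 has $\ell$ plays. In that case, whenever arm 1 has exactly $j$ plays, (1) gives
$$p_1\le G(y)+n^{-1-\varepsilon}\le\frac{F_2(y)}{q_2(y)}p_2+n^{-\varepsilon}P\le3n^{-\varepsilon'}P.$$
For $h\ge2/(\kappa\varepsilon')$ this gives $\pi_1=O(T^{-2})$. Hence
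$$R_T(h)=\Omega\big(T(1-\mu_1)^j(\mu_2/2)^\ell\big).$$
Taking $y$ close to $\mu_2$ and $\varepsilon$ small proves (b). ∎

The same event, with large constants $j$ and $\ell$, gives the linear regret for two arms mentioned in Remark 1.

### 2.2 The example in Theorem 2

Let $h=\infty$, $M=\lceil L^4\rceil$, $w=M^{-1/2}$ and $D=10^5$. First take the means $(\frac12,\frac12,0,\dots,0)$, and consider three events.

1. Arm 1 does not reach $M$ plays before arm 2.
2. The first $M$ rewards of arm 1 sum to at most $M/2+2\sqrt M$, and the empirical mean of arm 2 is at least $\frac12-2w$ at every sample size $j\ge M$.
3. The next $M$ rewards of arm 1 sum to at most $M/2-(4D+2)\sqrt M$.

The first has probability at least $1/2$ by symmetry. The second fails with probability at most $1/16+1/16$, by Chebyshev's inequality and Doob's inequality for the reversed martingale of sample means. The third is independent of the other two, and its probability is bounded below by the central limit theorem. So all three hold with probability at least an absolute constant $c_0>0$.

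We claim that arm 1 then gets at most $2M$ plays. Suppose it is chosen when it has exactly $2M$ plays, and put $y=\frac12-Dw$. Arm 2 has at least $M$ plays at that time. Hoeffding's inequality gives
$$F_2(y)\le0.1,\qquad q_1(y+x)\le e^{-4D^2-8Dx/w}\quad(x\ge0).$$

Let $Z$ be the set of arms of mean zero. Since $1/n\le p_1\le G_Z(y+1/L)+q_1(y+1/L)$, we have $G_Z(y+1/L)\ge1/(2n)$. Therefore $\sum_{i\in Z}q_i(y+1/L)\le2L$.

An arm $i\in Z$ has $q_i(\theta)=(1-\theta)^{N_i}$, and contributes at most $5N_iq_i(y)$ to $(\ln G_Z)'(y)$. If $N_i>4L$, this is at most $1/n$. If $N_i\le4L$, it is at most $20e^9L\,q_i(y+1/L)$. Thus
$$(\ln G_Z)'(y)\le1+40e^9L^2\le4D/w.$$
By log-concavity, $G_Z(y+x)\le G_Z(y)e^{4Dx/w}$. Hence
$$p_1\le G_Z(y)\Big[F_2(y)+E\big(e^{4D(\theta_1-y)/w};\theta_1>y\big)\Big]\le G_Z(y)\big(0.1+2e^{-4D^2}\big).$$
But $p_2\ge G_Z(y)F_1(y)q_2(y)\ge0.8\,G_Z(y)$. So arm 1 cannot be chosen, and the claim follows.

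Now raise $\mu_1$ to $\frac12+w$. The event that arm 1 gets at most $2M$ plays involves only its first $2M$ rewards. By the Cauchy–Schwarz argument of Lemma 2(c), its probability is still at least $c_0^2(1+5w^2)^{-2M}\ge c_0^2e^{-10}$. Therefore
$$R_T(\infty)\ge c_0^2e^{-10}\,w\,(T-2M).\qquad∎$$

### 2.3 The upper bound in Theorem 2

Put $\lambda=10^{-12}L^2$. Fix $y\in[L^{-2},1-L^{-2}]$ and let $u=-\ln(1-y)\le2\ln L$. We use the coordinate $x>-1$ given by
$$\theta(x)=1-(1-y)^{1+x}.$$
Square brackets refer to this coordinate, so $q_i[x]=q_i(\theta(x))$ and $G[0]=G(y)$. The draw $\theta_i$ has coordinate $x_i$.

The main step is deterministic. It says that before the algorithm can settle below $y$, every arm must at some time have had a very thin posterior tail above $y$.

**Proposition.** Run $h=\infty$ with arbitrary rewards and tie-breaking. Let $\tau$ be the first time at which $P\le8G[0]$. If $\tau<\infty$, then at some time $t\le\tau$ every arm satisfies
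$$q_i[x]\le8\max(e^{-\lambda x},L^{-10})\qquad\text{for all }x\ge0.\tag{6}$$

The proof has four steps. Either $G$ is steep at time $\tau$, which gives (6) at once, or we construct earlier times at which all tails are small at points closer and closer to $y$.

#### Step 1: the shape of G at time τ

Let $H=-\ln G$, always evaluated at time $\tau$. It is decreasing, and convex in $x$ by Lemma 2(b). Put $x_0=10\ln L/\lambda$.

If $H[0]-H[x_0]\ge10\ln L$, convexity gives $G[x]\ge G[0]\min(e^{\lambda x},L^{10})$. Then (6) follows from $q_i[x]\le P/G[x]$. So assume from now on that $H[0]-H[x_0]<10\ln L$. In particular, $|H'|\le\lambda$ from $x_0$ onwards.

We claim that
$$|H'[x]|\ge H[x]^2/36\qquad\text{if }0\le x\le1\text{ and }H[x]\ge20.$$
Write $\Lambda=H[x]$, and choose $x_1>x$ with $H[x_1]=\Lambda/2$. Since $P\le8e^{-\Lambda}$, every arm has $q_i[x_1]\le8e^{-\Lambda/2}\le e^{-\Lambda/4}$. Put $x_2=x_1+3(1+x_1)/\Lambda$. By Lemma 2(b), $q_i[x_2]\le q_i[x_1]/2$. As $1-q/2\ge\sqrt{1-q}$, we get $H[x_2]\le\Lambda/4$.

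By convexity, $|H'|\ge\Lambda^2/(12(1+x_1))$ on $[x,x_1]$. Hence $x_1-x\le6(1+x_1)/\Lambda$, which gives $1+x_1\le3$ and proves the claim.

Apply the claim at $x_0$, and also integrate it in the form $(1/H)'\ge1/36$. With convexity this gives, for $0<\xi\le1$,
$$H[0]\le7\sqrt\lambda,\qquad H[\xi]\le36/\xi,\qquad|H'[\xi]|\le144/\xi^2.\tag{7}$$

Call a function $g$ *$a$-flat from $z$* if
$$g[x']\le L^{10}e^{a(x'-x)/8}g[x]\qquad\text{for all }z\le x\le x'.$$
At time $\tau$, $G$ is $8\lambda$-flat from $0$, and $(34/\xi)^2$-flat from each $\xi\in(0,1]$. Every subproduct $G_B$ inherits these properties.

#### Step 2: checkpoints

Before $\tau$ we have $G[0]<P/8$, so by (1) the played arm $b$ satisfies $P\le2q_b[0]$. At time $\tau$, $\sum_iq_i[0]\le H[0]\le2L$. Together with Lemma 2(a), this gives:

> (∗) Among any $m$ arms played before $\tau$, one has $q_b[0]\le2L^3/m$ at the time of its last play before $\tau$.

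Define the *sharpness* of arm $i$ as
$$\max\Big\{L,\ u\sqrt{N_iL(1-y)/y}\Big\}.$$
It never decreases with time. By Lemma 3 it controls how fast a small tail decays.

Suppose that at some time $G_B$ is $a$-flat from $z\ge0$, and that an arm $b\notin B$ has sharpness at least $a$ and $q_b[0]\le n^{-1/2}$. Put $z'=z+80\ln L/a$. Then
$$q_b[z']\le L^{-40}q_b[z],\qquad E\big(G_{-b}[x_b];x_b>z'\big)\le2L^{20}q_b[z']\big(G[z]+(n-|B|)P\big).\tag{8}$$
Indeed, the tail decays at rate at least $a/2$ by Lemma 3(a). For $x\ge z'$ we have $G_{-b}[x]\le G_B[x]\le L^{20}e^{a(x-z')/8}G_B[z]$. Integrating and applying (3) gives the second bound.

For a time $\sigma<\tau$, let $A$ be the set of arms played during $[\sigma,\tau)$, and let $B$ be its complement. We call $(\sigma,a,z,\eta)$ a *checkpoint* if, at time $\sigma$:

- $P\le\eta\,G[z]$;
- $|A|\le L^4/\eta$;
- every arm of $A$ has sharpness at least $a$, apart from a designated set of *exceptional* arms;
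- $G_B$ is $a$-flat from $z$.

The first condition implies $\eta\ge1/n$, and $q_i[z]\le\eta$ for every arm. The *reach* of the checkpoint is $z'=z+80\ln L/a$.

To obtain a first checkpoint, take an arm $b$ with $q_b[0]\le2L/n$ at time $\tau$. It has been played, because its initial tail was $1-y\ge L^{-2}$. At the time $\sigma$ of its last play, $q_b[0]\le2L^3/n$. With $z=4\ln L/L$, Lemma 2(b) gives
$$q_b[z]\le(2L^3/n)^{1+z}\le3/(Ln)\le P/8.$$
By (2), $\frac34P\le q_b[0]G_{-b}[z]$, so $P\le(4L^3/n)G[z]$. In particular $G_B[z]\ge1/(4L^3)$, which implies flatness.

Thus $(\sigma,L,4\ln L/L,4L^3/n)$ is a checkpoint with no exceptional arms. Its reach is $84\ln L/L$.

#### Step 3: from one checkpoint to the next

Let $(\sigma,a,z,\eta)$ be a checkpoint with reach $z'$ and fewer than $L$ exceptional arms. Choose $a'\in[L^{3/2},L^{5/2}]$ and $\xi\ge0$ such that $G$ at time $\tau$ is $a'$-flat from $\xi$. Put
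$$\eta_1=\eta e^{3a'z'},\qquad\eta_2=4\eta_1e^{H[\xi]},\qquad z''=\xi+80\ln L/a',$$
and assume $6L^3\eta_2\le n^{-1/2}$. We construct a checkpoint $(\sigma',a',z'',\eta')$ with $\eta'\le6L^3\eta_2$ and at most one more exceptional arm.

Divide $[\sigma,\tau)$ into *runs*, the maximal blocks of consecutive plays of one arm. Call a non-exceptional arm of $A$ *wide* as long as its sharpness is below $a'$. We claim that at the start of every run, every wide arm satisfies
$$q_b[z']\le2\eta L^{-40},\qquad\text{and hence}\qquad q_b[0]\le\eta_1.\tag{9}$$
The second inequality follows from the first by Lemma 3(b).

At time $\sigma$, a wide arm has $q_b[z]\le\eta$. So $q_b[0]\le\eta_1$ by Lemma 3(b), and $q_b[z']\le\eta L^{-40}$ by (8).

Now suppose that a wide arm $b$ starts a run with (9) in force, and that another run follows. By (8) and (1),
$$E\big(G_{-b}[x_b];x_b>z'\big)\le2L^{20}(L^{-40}+2L^{-36})P\le L^{-13}P/8.$$
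A wide arm has $N_b\le2L^6$, since $u\ge y$ and $y(1-y)\ge L^{-2}/2$. Lemma 4 therefore applies with $\beta=L^{-13}$, and the run multiplies $q_b[z']$ by at most $1+L^{-13}$. An arm has at most $2L^6$ runs while it is wide, and $(1+L^{-13})^{2L^6}\le2$. This proves (9) by induction.

Let $\sigma_1$ be the last time at which a wide arm starts a run, or $\sigma_1=\sigma$ if there is none. In both cases $P\le2\eta_1$ at time $\sigma_1$. Declare the arm played at $\sigma_1$ exceptional.

Let $A'$ be the set of arms played during $[\sigma_1,\tau)$, let $m=|A'|$, and let $B'$ be the complement. Every non-exceptional arm of $A'$ has sharpness at least $a'$ at time $\sigma_1$, since it is not wide when its next run starts. The posteriors of $B'$ do not change between $\sigma_1$ and $\tau$. So $G_{B'}$ is $a'$-flat from $\xi$, and $G_{B'}[\xi]\ge e^{-H[\xi]}$. The sharpness and flatness statements remain true if $\sigma_1$ is replaced by a later time. Only the first two checkpoint conditions are left to verify.

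*Case $m\le1/\eta_2$.* At time $\sigma_1$, (3) gives
$$G[\xi]\ge e^{-H[\xi]}-2m\eta_1\ge\tfrac12e^{-H[\xi]}.$$
Hence $P\le\eta_2G[z'']$. Take $\sigma'=\sigma_1$ and $\eta'=\eta_2$.

*Case $m>1/\eta_2$.* Then $m>\sqrt n$, so at least $2m/3$ arms of $A'$ are non-exceptional. By (∗), one of them, $b$, is played at a time $\sigma'\in[\sigma_1,\tau)$ with $q_b[0]\le3L^3/m\le n^{-1/2}$. At that time (2) and (8) give
$$P\le P/8+q_b[0]G_{-b}[z'']+2L^{-20}q_b[0]\big(G[\xi]+mP\big)\le P/4+\tfrac32q_b[0]G[z''].$$
Hence $P\le(6L^3/m)G[z'']$. Take $\eta'=6L^3/m$, which satisfies $m\le L^4/\eta'$ and $\eta'\le6L^3\eta_2$.

#### Step 4: iteration

Each use of Step 3 produces reach $\xi+160\ln L/a'$. It multiplies $\eta$ by at most $24L^3e^{K}$, where $K=3a'z'+H[\xi]$.

Suppose the current reach is at most $X/L$; initially $X=84\ln L$. While $X>10^9$, choose
$$a'=L^2X^{-4/3},\qquad\xi=34X^{2/3}/L.$$
Step 1 provides the flatness, and (7) gives $K\le4LX^{-1/3}$. We may then replace $X$ by $35X^{2/3}\le X/8$. The bounds on $K$ at least double each time, so their sum is at most $0.008L$.

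Once $X\le10^9$, choose $a'=8\lambda$ and $\xi=0$. Here $K\le0.024L+7\sqrt\lambda$, and the new reach is $O(\ln L/L^2)$.

Finally choose $a'=L^{5/2}$ and $\xi=0$. Here $K\le O(\sqrt L\ln L)+7\sqrt\lambda$.

There are at most $\ln L$ steps, and the values of $K$ sum to less than $0.04L$. So $6L^3\eta_2\le n^{-0.9}$ at every step, as required. The last checkpoint has $z=80L^{-5/2}\ln L\le L^{-2}$, so every arm has $q_i[L^{-2}]\le n^{-0.9}$ at that time. Since $8e^{-\lambda x}\ge1$ for $x\le L^{-2}$, this gives (6). ∎

#### Final regret bound

Fix a large $n$. Let $\mathcal C$ now be the event that every arm, after any number $j\ge n$ of plays, has posterior mass at most $n^{-9}$ outside $[\mu_i-1/\lambda,\mu_i+1/\lambda]$. By Hoeffding's inequality, $\Pr(\mathcal C)\ge1-1/n$.

For $t>n^2$, let $\Delta(t)$ be the smallest gap $\mu_1-\mu_i$ among the arms with at least $n$ plays at time $t$. We show that there is a time $t_n$, independent of $h$ and the means, with $E\Delta(t_n)=O(1/\lambda)$.

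*The case $h=\infty$.* Let $I$ be the first arm to be played an $(n+1)$-th time. This happens within $n^2+1$ rounds. Let $k\ge40$ be an integer, and suppose that $\mathcal C$ holds and $\mu_1-\mu_I>(k+1)/\lambda$. Then $y=\mu_1-k/\lambda$ lies in $[L^{-2},1-L^{-2}]$, and $q_I(y)\le n^{-9}<P/2$ at that play. Hence $\tau<\infty$ for this $y$.

By the Proposition, some posterior of arm 1 satisfies (6). The probabilities given by Lemma 6 have a bounded sum over $40\le k\le\lambda$. Therefore $E\Delta(n^2+1)=O(1/\lambda)$.

*Large finite $h$.* There are finitely many histories of length $n^2+1$. So there is $h_n$ such that, for all $h\ge h_n$ and all means, these rounds can be coupled with those of $h=\infty$ with probability at least $1-1/n$. The same bound follows.

*The case $1/2\le h\le h_n$.* Suppose that no arm with gap at most $2/\lambda$ has $n$ plays yet, and put $\theta=1-1/\lambda$. On $\mathcal C$, arms with at least $n$ plays have $F_i(\theta)\ge1/2$. The other arms have $F_i(\theta)\ge\theta^n$, and $q_1(\theta)\ge(1-\theta)^n$. By (1), $\pi_1\ge p_1^{h_n}/n$ is at least a positive number depending only on $n$. For large enough $t_n$, we therefore have $\Delta(t_n)\le2/\lambda$ with probability at least $1-2/n$.

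After time $t_n$, on $\mathcal C$, any arm with at least $n$ plays and gap greater than $\Delta(t_n)+2/\lambda$ has $p_i\le2n^{-9}$. By (4) it has $\pi_i\le2n^{-4}$. Thus, for every $h\ge1/2$ and all means,
$$R_T(h)\le t_n+n^2+T\Big(E\Delta(t_n)+\frac2\lambda+\frac2{n^3}+\frac1n\Big).$$
Dividing by $T$ and letting $T\to\infty$ proves Theorem 2. ∎

## Further remarks about results

1. The upper bound in Theorem 2 depends on ranking arms by their probability of being best. Consider instead the rule that plays the largest posterior mean, on the instance $(1,\frac34,\dots,\frac34)$. With probability bounded away from zero it never leaves its first, suboptimal arm, however large $n$ is.

2. The results are asymptotic, and the constants in the proof of Theorem 2 are very large. We do not determine the sharp constant in front of $1/\ln^2n$.

## Facts and theorems used in analysis

Below, $q$ is the posterior tail of one arm with $N-1$ plays and $s$ successes.

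**Fact 1.** Let $X\sim\mathrm{Bin}(N,\theta)$. For $d\ge0$, each of $\Pr(X\ge N\theta+d)$ and $\Pr(X\le N\theta-d)$ is at most $e^{-2d^2/N}$ (Hoeffding). If $N\theta$ is an integer, it is a median of $X$ (Kaas and Buhrman, 1980). A log-concave density has a log-concave distribution function and a log-concave tail (Bagnoli and Bergstrom, 2005).

**Lemma 2 (Beta tails).**

(a) One more play multiplies $q(\theta)$ by at least $1-\theta$.

(b) Both $q$ and $1-q$ are log-concave in $\theta$, and also in $-\ln(1-\theta)$. If $1-z=(1-y)^k$ with $k\ge1$, then $q(z)\le q(y)^k$.

(c) For $y\in[0,1]$ and $z\in(0,1)$, $\ q(y)^2\le q(z)\exp\frac{N(z-y)^2}{z(1-z)}$.

(d) If $\theta\in(0,1)$ and $q(\theta)<1/4$, then $N\theta-s\ge\sqrt{N\theta(1-\theta)\ln\frac1{4q(\theta)}}$.

*Proof.* (a) In the binomial formula for $q$, the additional trial fails with probability $1-\theta$.

(b) The Beta density is log-concave. In the variable $r=-\ln(1-\theta)$ the density is proportional to $(1-e^{-r})^se^{-(N-s)r}$, which is also log-concave. So $\ln q$ is concave in $r$, and it vanishes at $r=0$.

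(c) The likelihood ratio of $\mathrm{Bin}(N,y)$ to $\mathrm{Bin}(N,z)$ has second moment $\big(1+\frac{(z-y)^2}{z(1-z)}\big)^N$ under the latter law. Apply Cauchy–Schwarz.

(d) By Fact 1, $q(s/N)\ge1/2$, so $\theta>s/N$. Apply (c) to the points $s/N$ and $\theta$. ∎

**Lemma 3 (Sharpness and decay).** Use the coordinate of Section 2.3.

(a) If the sharpness is at least $a$ and $q[0]\le n^{-1/2}$, then $q[x']\le e^{-a(x'-x)/2}q[x]$ for $0\le x\le x'$.

(b) Let $a\ge L^{3/2}$, $\eta\ge1/n$ and $x\ge0$. If the sharpness is at most $a$ and $q[x]\le\eta$, then $q[0]\le\eta e^{3ax}$.

*Proof.* Differentiating the binomial formula gives the decay rate
$$-\frac{d}{dx}\ln q[x]=\frac u\theta\,E(N\theta-X\mid X\le s),\qquad\theta=\theta(x),\quad X\sim\mathrm{Bin}(N,\theta).$$

(a) By Lemma 2(d), the rate at $0$ is at least $\frac12u\sqrt{NL(1-y)/y}$. It is also at least $L/2$, because $\ln q$ is concave and vanishes at $x=-1$. By concavity, the rate is nondecreasing in $x$.

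(b) For $0<t\le1/\theta$ we have $Ee^{t(N\theta-X)}\le e^{N\theta(1-\theta)t^2}$. Wherever $q\ge1/n$, Jensen's inequality bounds the conditional expectation by $N\theta(1-\theta)t+L/t$. Take $t=\min\{1/\theta,\sqrt{L/(N\theta(1-\theta))}\}$. Since $\theta\ge y$, the rate is at most
$$2u\sqrt{NL(1-\theta)/\theta}+uL\le3a.$$
Integrate over the part of $[0,x]$ on which $q\ge\eta$. ∎

The next lemma uses a sign-change argument of the kind familiar from total positivity (Karlin, 1968).

**Lemma 4 (A completed run hardly raises a far tail).** Let $h=\infty$. Suppose arm $b$ is played in a block of consecutive rounds, after which another arm is played. Let $0<y<z<1$, and suppose that at the start of the block
$$P\ge8G(y),\qquad q_b(y)\le\tfrac14,\qquad0<\beta\le\frac1{128N_b^2},\qquad E\big(G_{-b}(\theta_b);\theta_b>z\big)\le\frac{\beta P}8 .$$
Then the block multiplies $q_b(z)$ by at most $1+\beta$.

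*Proof.* Let $q,f$ and $\tilde q,\tilde f$ be the tail and density of $b$ before and after the block. Put $r=\tilde q/q$ and $\rho=\tilde f/f$. The function $\rho$ is proportional to the likelihood of the new observations, so $(\ln\rho)''\le-1$. Also, $r(\theta)$ is the $f$-average of $\rho$ over $(\theta,1)$. Suppose for a contradiction that $r(z)>1+\beta$.

*First, $r(y)>1+\beta$.* Otherwise $r(y)<r(z)$, so $\rho<r(y)$ somewhere in $(y,z)$ and $\rho>r(y)$ somewhere beyond $z$. By concavity, $\ln\rho$ is increasing up to $y$, and $\rho(\theta)\le r(y)e^{-(y-\theta)^2/2}$ for $\theta\le y$. Put $d=1/(4N_b)$. As $f\le N_b$, the interval $(0,y-d)$ has $f$-mass at least $1/2$. This gives the contradiction
$$1=\int\rho f\le r(y)\Big(1-\tfrac12(1-e^{-d^2/2})\Big)\le(1+\beta)(1-d^2/8)<1.$$

*Next, $r\ge1$ on $[0,z]$ and $r>1+\beta$ on $[y,z]$.* For $c\ge1$, the function $\tilde q-cq$ has derivative $f(c-\rho)$. So it increases, then decreases, then increases to the value $0$ at $\theta=1$; some of these pieces may be empty. If it is positive at $z$, then on any interval ending at $z$ its minimum is at an endpoint. Apply this with $c=1$ and with $c=1+\beta$.

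*Finally we use the choice rule.* Let $i$ be the arm played after the block. Put $W=\max_{k\ne b}\theta_k$ and
$$\varphi(\theta)=\Pr(W\le\theta)+\Pr(\theta_i=W\le\theta).$$
This nondecreasing function does not change during the block, and $G_{-b}\le\varphi\le2G_{-b}$. Moreover,
$$p_b-p_i=\int q_b\,d\varphi-\Pr(\theta_i=W).$$
This difference is nonnegative before the block and nonpositive after it. Hence $\int(\tilde q-q)\,d\varphi\le0$.

On the other hand, the hypotheses give
$$\int_0^1q\,d\varphi\ge P,\qquad\int_0^yq\,d\varphi\le\varphi(y)\le P/3,\qquad\int_z^1q\,d\varphi\le\beta P/4.$$
So $\int_y^zq\,d\varphi>P/4$, and $\int(\tilde q-q)\,d\varphi>\beta P/4-\beta P/4=0$. This is the required contradiction. ∎

**Lemma 5 (An unlucky arm).** Let an arm have mean $\mu>y>0$. Let $\psi(\mu)$ be the probability that $q(y)\le\eta$ after some number of plays.

(a) $\psi(\mu)\le\eta/(\mu-y)$.

(b) For fixed $y<\mu<1$ and $k=\frac{\ln(1-\mu)}{\ln(1-y)}$, we have $\psi(\mu)=O(\eta^k\ln(1/\eta))$ as $\eta\to0$.

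*Proof.* (a) Draw the mean from the uniform prior, and stop when first $q(y)\le\eta$. At that time the posterior probability that the mean exceeds $y$ is at most $\eta$. Hence $\int_y^1\psi\le\eta$. By coupling, $\psi$ is nonincreasing.

(b) After $j$ plays, $q(y)\ge(1-y)\Pr(\mathrm{Bin}(j,y)\le s)$. By Lemma 2(b),
$$\Pr(\mathrm{Bin}(j,\mu)\le s)\le\Pr(\mathrm{Bin}(j,y)\le s)^k.$$
So for each $j$, the event $q(y)\le\eta$ has probability at most $(\eta/(1-y))^k$. For $\eta<1/2$ it also requires $s<(j+1)y$, which has probability $O(e^{-cj})$ for some $c>0$. Sum the smaller of the two bounds over $j$. ∎

**Lemma 6 (Probability of a thin tail).** In the setting of Section 2.3, let an arm have mean $\mu=y+k/\lambda$ with $k\ge40$. The probability that (6) holds for it after some number of plays is at most $e^{-k/40}+1/L$ if $k\le11\ln L$, and at most $8L^{-8}$ otherwise.

*Proof.* Put $v=y(1-y)$ and $g=u(1-y)\le y$, and write $y_t=\theta(t/\lambda)$. For $0\le t\le11\ln L$,
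$$0.9\,gt/\lambda\le y_t-y\le gt/\lambda,\qquad0.99\,v\le y_t(1-y_t)\le1.01\,v.$$
Condition (6) gives $q(y_t)\le8e^{-t}$ for $0\le t\le10\ln L$.

If $k>11\ln L$, apply Lemma 5(a) at the point $y_{10\ln L}\le\mu-1/\lambda$. This gives the bound $8L^{-10}\lambda\le8L^{-8}$.

Now let $k\le11\ln L$. Put $S=\lambda v/g\ge\lambda/(1+2\ln L)$ and $\nu=Nv/S^2$. We split the sample sizes according to $\nu$.

*Sample sizes with $\nu<1/(80\ln L)$.* Lemma 2(c) with $t=10\ln L$ gives $q(y)^2\le8L^{-10}e^{2\nu t^2}\le L^{-6}$. By Lemma 5(a), this ever happens with probability at most $L^{-3}\lambda\le1/L$.

*Sample sizes with $\nu\ge1/(80\ln L)$.* By coupling we may lower the mean to $y_k\le\mu$. For $8\le t\le10\ln L$, Lemma 2(d) at $y_t$ gives
$$Ny-s\ge S\big(\sqrt{\nu t/2}-\nu t\big).$$
If $\nu<1/64$, take $t=1/(8\nu)$; the right side equals $S/8$. If $\nu\ge1/64$, take $t=8$; the right side is at least $-8S\nu$. Add $N(y_k-y)\ge0.9\,kS\nu$ and use $k\ge40$. In both cases
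$$Ny_k-s\ge S/8+kS\nu/2.$$
With $j=N-1$, it follows that $jy_k-s\ge S/10+jvk/(2S)$.

Put $\alpha=k/(4S)\le1$. The process $\exp(\alpha(jy_k-s)-2v\alpha^2j)$ is a nonnegative supermartingale in $j$ that starts at 1. The last inequality makes it at least $e^{k/40}$. By the maximal inequality, this has probability at most $e^{-k/40}$. ∎
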